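\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of Practical Consensus for Self-Triggered\\
Multi-Agent Systems with Quantized Communication or Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Single-integrator agents on a fixed directed graph with a spanning tree are
considered. They use quantized samples with bounded error, taken at intervals
prescribed by the in-degrees. Yi, Wei and Johansson showed that such agents
reach practical consensus exponentially. A short, self-contained proof is
given, which needs no products of stochastic matrices. One estimate covers
centralized and distributed triggering, with quantized communication or
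sensing. The rate and the size of the consensus set are explicit in the
network, triggering and quantizer parameters.
\end{abstract}

\section{INTRODUCTION}

Agents that seek consensus over a digital network exchange information at
isolated instants and with finite precision. Event-triggered and
self-triggered control address the first limitation, and quantized control
addresses the second. For instance, \cite{DFJ} designed triggering rules for
undirected graphs; \cite{Garcia} combined event triggering with quantized
communication; \cite{Wakaiki} combined self-triggering with dynamic
quantizers on undirected graphs.

Yi, Wei and Johansson \cite{YWJ} treated fixed directed graphs with a
spanning tree and arbitrary quantizers with bounded error. In their main
result, Theorem~2, each agent chooses its own triggering times, knowing only
its in-degree, and the states converge exponentially to a practical consensus
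set. Their proof builds on \cite{XW} and \cite{LLJC}. It merges all
triggering times into one sequence, counts the events between two updates of
an agent, and stacks past samples into a larger state. Products of the
resulting stochastic matrices are shown to be indecomposable and aperiodic,
then scrambling, and Hajnal's inequality gives the contraction. Several of
these steps rest on lemmas from other papers.

A second approach to consensus follows the influence of a root through the
graph and shows that the range of the states shrinks, e.g., \cite{Moreau},
\cite{BHOT}. In this line, \cite{SJ} allowed bounded disturbances; \cite{PC}
studied delay differential inequalities; \cite{CCP} bounded the range over
time windows for delayed systems on rooted graphs. The closest estimates to
ours are \cite[Proposition~3.6]{CCP} and \cite[Section~4.2]{SJ}. Both apply
Gronwall's inequality anew at each level of the tree. Both concern agents that
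feed back their own \emph{current} state, whereas the agents of \cite{YWJ}
feed back a held sample.

In this paper we adapt the second approach to prove all four theorems of
\cite{YWJ} directly in continuous time. Two observations make the proof
short. Firstly, under the triggering rules, a nonnegative supersolution of the
sampled dynamics becomes \emph{nondecreasing} when multiplied by $e^{Kt}$ for
a suitable $K$. A lower bound at the root then passes down the tree
unchanged. Secondly, adding a linear function of time absorbs all quantization
errors, so they need not be tracked through the graph. No outside result is
used beyond integration of an inequality. As in the proofs of \cite{YWJ}, the
constants depend on the number of agents and on the in-degrees; see
Remark~\ref{rem:const}.

Section~\ref{sec2} proves two lemmas, which contain the whole argument;
Sections~\ref{sec3} and~\ref{sec4} apply them to quantized communication and
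quantized sensing, with the theorems numbered as in \cite{YWJ};
Section~\ref{sec5} gives an example; and Section~\ref{sec6} concludes.

\section{PRELIMINARIES}\label{sec2}

\subsection{Graphs and Practical Consensus}

The agents are numbered $1,\dots,n$, with $n\ge2$. The constant $a_{ij}\ge0$
is the weight of the link from $j$ to $i$, and $a_{ii}=0$. The Laplacian $L$
has off-diagonal entries $-a_{ij}$, and its diagonal entries are the
in-degrees $l_{ii}=\sum_j a_{ij}$. Let $L_{\max}$ be the largest in-degree and
$L_{\min}$ the smallest positive one.

\begin{definition}
For $\delta>0$, the graph has a \emph{$\delta$-spanning tree} with root $r$ if
every agent can be reached from $r$ along links of weight at least $\delta$.
\end{definition}

We assume this throughout. In particular, $L_{\max}\ge\delta$.

For $x\in\mathbb R^n$, put $d(x)=\max_i x_i-\min_i x_i$. In the maximum norm,
the distance from $x$ to the consensus set $\{z: d(z)\le R\}$ is
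$\frac12\max\{d(x)-R,0\}$. A trajectory \emph{converges exponentially} to this
set if its distance from the set is $O(e^{-\lambda t})$ for some $\lambda>0$.
Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and
a dot denotes the right derivative.

\subsection{Sampled Differential Inequalities}

Agent $i$ has triggering times $t^i_1<t^i_2<\cdots$, tending to infinity. We
choose the time origin so that $t^i_1\le0$ for all $i$. For $t\ge0$, let
$s_i(t)$ be the last triggering time of agent $i$ that is not later than $t$.
In this subsection we assume that there are $\gamma\in(0,1)$ and
$h\ge1/\delta$ such that, for all $i$ and $t\ge0$,
\begin{equation}\label{age}
l_{ii}\,(t-s_i(t))\le1-\gamma,\qquad t-s_i(t)\le h.
\end{equation}
Let each $s_{ij}$ be one of the functions $s_i$ and $s_j$, and define the
sampled Laplacian
\[
(\mathcal Ly)_i(t)=\sum_j a_{ij}\bigl[y_i(s_i(t))-y_j(s_{ij}(t))\bigr].
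\]
It is linear and vanishes on constant multiples of $\mathbf 1$. Denote
\[
K=\frac{L_{\max}}{\gamma},\quad T=2nh,\quad \kappa=KT,\quad
W_\tau=[\tau-2h,\tau].
\]

\begin{lemma}\label{lem1}
Assume (\ref{age}) and let $\tau\ge2h$. Let
$y:[\tau-2h,\infty)\to\mathbb R^n$ be continuous and piecewise linear, with
$y\ge0$ on $W_\tau$ and $\dot y+\mathcal Ly\ge0$ on $[\tau-h,\infty)$. Then
$y\ge0$ everywhere, and
\[
y_i(t)\ge e^{-\kappa}y_r(\tau)\quad\text{for all $i$ and all }t\in W_{\tau+T}.
\]
\end{lemma}

\begin{proof}
(a) Suppose that $y\ge0$ on $[\tau-2h,\theta]$ for some $\theta\ge\tau$. Let
$\theta'$ be the first triggering time of any agent after $\theta$, and let
$t\in[\theta,\theta')$. All samples in use during $[s_i(t),t]$ were taken in
$[\tau-2h,\theta]$, so they are nonnegative. Hence
$\dot y_i\ge-l_{ii}y_i(s_i(t))$ on $[s_i(t),t]$. Integrating and using
(\ref{age}), we get
\begin{equation}\label{hold}
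y_i(t)\ge\gamma\,y_i(s_i(t))\ge0.
\end{equation}
By continuity, $y\ge0$ up to $\theta'$. Starting from $\theta=\tau$, induction
over the triggering times proves (\ref{hold}) for all $t\ge\tau$.

(b) Put $w(t)=e^{K(t-\tau)}y(t)$. For $t\ge\tau$, (\ref{hold}) gives
$Ky_i(t)\ge l_{ii}y_i(s_i(t))$, and so
$\dot y_i+Ky_i\ge\sum_j a_{ij}y_j(s_{ij}(t))$. Since $s_{ij}(t)\le t$,
\begin{equation}\label{mono}
\dot w_i(t)\ge\sum_j a_{ij}\,w_j(s_{ij}(t))\ge0.
\end{equation}
Thus every $w_i$ is nondecreasing on $[\tau,\infty)$. If $a_{ij}\ge\delta$ and
$t\ge\tau$, integrate (\ref{mono}) over $[t+h,t+2h]$, where $s_{ij}\ge t$, to
obtain
\[
w_i(t+2h)\ge\delta h\,w_j(t)\ge w_j(t).
\]
Every agent is reached from $r$ along at most $n-1$ such links. Hence
$w_i(t)\ge w_r(\tau)=y_r(\tau)$ for $t\ge\tau+T-2h$. Finally,
$y_i(t)\ge e^{-\kappa}w_i(t)$ for $t\le\tau+T$.
\end{proof}

\begin{lemma}\label{lem2}
Assume (\ref{age}) and let $\delta_u\ge0$. Let $x:[0,\infty)\to\mathbb R^n$ be
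continuous and piecewise linear, with
\begin{equation}\label{err}
|\dot x_i(t)+(\mathcal Lx)_i(t)|\le2L_{\max}\delta_u
\end{equation}
for all $i$ and $t\ge h$. Let $S(\tau)$ be the maximum of $x_j(t')-x_i(t)$
over all $i,j$ and $t,t'\in W_\tau$. Then, for $t\ge2h$,
\begin{equation}\label{main}
d(x(t))\le(1-e^{-\kappa})^{\lfloor(t-2h)/T\rfloor}S(2h)
+16\kappa e^{\kappa}\delta_u.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\tau\ge2h$ and put $g(t)=2K\delta_u(t-\tau+2h)$. From $s_{ij}(t)\le t$
and (\ref{age}), we have
\[
\dot g+(\mathcal L(g\mathbf 1))_i
\ge2K\delta_u\bigl[1-l_{ii}(t-s_i(t))\bigr]\ge2L_{\max}\delta_u.
\]
Let $m$ and $M$ be the smallest and largest values taken by the components of
$x$ on $W_\tau$, so that $M-m=S(\tau)$. By (\ref{err}), Lemma~\ref{lem1}
applies to both
\[
y^+=x+(g-m)\mathbf 1\quad\text{and}\quad y^-=(g+M)\mathbf 1-x.
\]
On $[\tau,\tau+T]$ we have $g\le4\kappa\delta_u$. So, for $t,t'$ in this
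interval,
\[
x_j(t')-x_i(t)\le S(\tau)+8\kappa\delta_u-\bigl[y^+_i(t)+y^-_j(t')\bigr].
\]
By Lemma~\ref{lem1}, the bracket is nonnegative. For $t,t'\in W_{\tau+T}$ it
is at least $e^{-\kappa}[y^+_r(\tau)+y^-_r(\tau)]\ge e^{-\kappa}S(\tau)$.
Therefore
\begin{align}
d(x(t))&\le S(\tau)+8\kappa\delta_u,\quad t\in[\tau,\tau+T],\label{between}\\
S(\tau+T)&\le(1-e^{-\kappa})S(\tau)+8\kappa\delta_u.\label{step}
\end{align}
Iterating (\ref{step}) gives
$S(2h+kT)\le(1-e^{-\kappa})^kS(2h)+8\kappa e^{\kappa}\delta_u$, and
(\ref{between}) then gives (\ref{main}).
\end{proof}

\begin{remark}
The ingredients have well-known origins. Inequality (\ref{hold}) is the
continuous-time counterpart of the positive diagonal entries in \cite{YWJ} and
\cite{LLJC}. The factor $e^{Kt}$ is the usual shift that makes a Metzler
matrix nonnegative. Applying a lower bound to both $x-m$ and $M-x$ is the
classical passage from a Harnack inequality to decay of oscillation
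\cite{Moser}; a two-sided bound of this form appears in \cite{CCP}. Linear
envelopes for the extreme states, and a recursion like (\ref{step}), appear in
\cite{SJ}.
\end{remark}

\section{Self-Triggered Control with Quantized Communication}\label{sec3}

The agents obey
\begin{equation}\label{system}
\dot x_i(t)=u_i(t),\qquad i=1,\dots,n,\quad t\ge0.
\end{equation}
The quantizer is any function $q:\mathbb R\to\mathbb R$ such that
\begin{equation}\label{quant}
|q(a)-a|\le\delta_u\quad\text{for all }a\in\mathbb R.
\end{equation}
In this section each agent broadcasts its quantized state when it triggers,
and the input is
\begin{equation}\label{comm}
u_i(t)=\sum_j a_{ij}\bigl[q(x_j(s_j(t)))-q(x_i(s_i(t)))\bigr].
\end{equation}
Under the rules below, triggering times do not accumulate, and the inputs are
constant between consecutive ones. So the states and held samples at time $0$
determine a unique trajectory, which is continuous and piecewise linear.

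Take $s_{ij}=s_j$. Deleting $q$ from (\ref{comm}) leaves $-(\mathcal Lx)_i$
and changes each bracket by at most $2\delta_u$. Hence (\ref{err}) holds, and
only (\ref{age}) remains to be checked.

\subsection{Centralized Triggering}

\begin{theorem}\label{thm1}
Suppose that the graph has a $\delta$-spanning tree and that $q$ satisfies
(\ref{quant}). Let $\delta'\in(0,\frac12)$, and let all agents share any
triggering sequence with
\[
\frac{\delta'}{L_{\max}}<t_{k+1}-t_k<\frac{1-\delta'}{L_{\max}}.
\]
Then every trajectory of (\ref{system}), (\ref{comm}) converges exponentially
to $\{x: d(x)\le C_1\delta_u\}$, where
\[
C_1=16\kappa_1e^{\kappa_1},\qquad \kappa_1=\frac{2nL_{\max}}{\delta'\delta}.
\]
\end{theorem}

\begin{proof}
Since $\delta\le L_{\max}$, (\ref{age}) holds with $\gamma=\delta'$ and
$h=1/\delta$. Apply Lemma~\ref{lem2}.
\end{proof}

\begin{remark}
In \cite{YWJ} the constant is written as
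$4(1-\delta')(\frac{n-1}{\delta''}+1)$, where a lemma on scrambling matrices
supplies some unspecified
$\delta''\in(0,\min\{\delta',\delta'\delta/L_{\max}\})$. Theorem~\ref{thm1}
gives that form too: $\delta''=e^{-\kappa_1}/(8\kappa_1)$ lies in this
interval and makes the expression at least $C_1$.
\end{remark}

\subsection{Distributed Triggering}

We now come to the main theorem, in which the agents trigger independently of
one another.

\begin{theorem}\label{thm2}
Suppose that the graph has a $\delta$-spanning tree and that $q$ satisfies
(\ref{quant}). Let $\delta_1,\dots,\delta_n\in(0,\frac12)$. Let the first
triggering times be arbitrary, and let each agent with $l_{ii}>0$ choose its
later ones in any way such that
\[
\frac{\delta_i}{l_{ii}}<t^i_{k+1}-t^i_k<\frac{1-\delta_i}{l_{ii}}.
\]
Then every trajectory of (\ref{system}), (\ref{comm}) converges exponentially
to $\{x: d(x)\le C_2\delta_u\}$, where
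\[
C_2=16\kappa_2e^{\kappa_2},\qquad
\kappa_2=\frac{2nL_{\max}}{(\min_i\delta_i)\min\{\delta,L_{\min}\}}.
\]
\end{theorem}

\begin{proof}
Put $\gamma=\min_i\delta_i$ and $h=1/\min\{\delta,L_{\min}\}$. The rule gives
(\ref{age}) for every agent with $l_{ii}>0$. An agent with $l_{ii}=0$ has a
constant state, so we may let it trigger at $0,h,2h,\dots$ without changing
the trajectory. Then it satisfies (\ref{age}) too. Apply Lemma~\ref{lem2}.
\end{proof}

\begin{remark}
By (\ref{main}), the convergence rate is at least $e^{-\kappa}/T$. The lower
bounds on the triggering intervals served only to exclude Zeno behavior. They
may be replaced by the requirement that the triggering times tend to infinity,
with the same constants.
\end{remark}

\begin{remark}\label{rem:const}
Theorems 2--4 of \cite{YWJ} describe their constants as determined by $\delta$
and the triggering parameters. We read this with the network held fixed, as
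the proof given there requires. Its scrambling constant depends on $n$ and on
the ratio of the longest to the shortest permitted triggering interval, and
thus on the in-degrees. Neither that proof nor ours gives a constant
independent of the in-degrees. For quantized sensing no such constant exists,
as Section~\ref{sec5} shows.
\end{remark}

\section{Self-Triggered Control with Quantized Sensing}\label{sec4}

In this section each agent measures quantized relative states at its own
triggering times, and the input is
\begin{equation}\label{sens}
u_i(t)=\sum_j a_{ij}\,q\bigl(x_j(s_i(t))-x_i(s_i(t))\bigr).
\end{equation}
The trajectory is again unique, continuous and piecewise linear. Take
$s_{ij}=s_i$. Deleting $q$ from (\ref{sens}) leaves $-(\mathcal Lx)_i$ and
changes the sum by at most $l_{ii}\delta_u$. Hence (\ref{err}) holds.

\subsection{Centralized Triggering}

\begin{theorem}\label{thm3}
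With the graph, quantizer and triggering times of Theorem~\ref{thm1}, every
trajectory of (\ref{system}), (\ref{sens}) converges exponentially to
$\{x: d(x)\le C_1\delta_u\}$.
\end{theorem}

\begin{proof}
Condition (\ref{age}) was checked in the proof of Theorem~\ref{thm1}, so
Lemma~\ref{lem2} applies with $\kappa=\kappa_1$.
\end{proof}

\subsection{Distributed Triggering}

\begin{theorem}\label{thm4}
With the graph, quantizer and triggering times of Theorem~\ref{thm2}, every
trajectory of (\ref{system}), (\ref{sens}) converges exponentially to
$\{x: d(x)\le C_2\delta_u\}$.
\end{theorem}

\begin{proof}
Condition (\ref{age}) was checked in the proof of Theorem~\ref{thm2}, so
Lemma~\ref{lem2} applies with $\kappa=\kappa_2$.
\end{proof}

\section{EXAMPLE}\label{sec5}

The following example shows that the constants in Theorems~\ref{thm3}
and~\ref{thm4} must depend on the weights. For a positive integer $N$, take
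four agents with
\[
L=\left[\begin{array}{rrcr}
1&-1&0&0\\
-1&1&0&0\\
-1&0&N+1&-N\\
0&0&-N&N
\end{array}\right].
\]
For every $N$ this graph has a $1$-spanning tree rooted at agent $1$. Let
$\delta_u>0$, and let $q$ round to the nearest multiple of $2\delta_u$, with
ties rounded upward. This is the quantizer simulated in \cite{YWJ}. At
$x=\delta_u[0,0,2N,2N+1]^\top$, the inputs (\ref{sens}) are
\begin{align*}
u_1&=u_2=q(0)=0,\\
u_3&=q(-2N\delta_u)+Nq(\delta_u)=0,\\
u_4&=Nq(-\delta_u)=0.
\end{align*}
So $x$ is an equilibrium for any triggering times, and $d(x)=(2N+1)\delta_u$.
This is unbounded in $N$, while $n$, $\delta$ and the triggering parameters
stay fixed.

\section{CONCLUSIONS}\label{sec6}

Exponential practical consensus under the self-triggered rules of \cite{YWJ}
has been derived from one monotonicity estimate, for fixed directed graphs
with a spanning tree and quantizers with bounded error. The same two lemmas
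serve both triggering schemes and both kinds of quantization. The constants
are explicit but have not been optimized. A natural next question is whether,
for quantized communication, the size of the consensus set can be bounded
independently of the weights.

\end{document}
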